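# The Value of Duality-Gap Screening for Projection onto a Polyhedron: Tight Bounds for Reproducing Proximal Gradient Iterates and a Slowdown Example for Semismooth Newton

Claude

*Autonomous unpublished manuscript*

**Abstract**
Wang, Shen, Zhang and Yang accelerate two dual methods for polyhedral projection by using the duality gap to fix signs of multipliers and to delete rows. We study how much this strategy can gain with the best possible feasible points. For the proximal gradient method, assume a line search with sufficient-decrease constant $\theta$. Assume also that gaps are measured from its reference value (the current objective value if the search is monotone), and that a sign is imposed once the iterate has it. Then screening changes no iterate. A rule that uses neither a feasible point nor a gap reproduces these iterates with at most $2+60/(\theta\eta)$ extra evaluations of each row deleted with relative margin $\eta$. For small $\eta$ and large dimension, the order $1/(\theta\eta)$ is optimal among deterministic methods that reproduce the iterates. The proximal semismooth Newton method behaves differently. With exact subproblems and regularization cap at most $1/16$, we give a nondegenerate $3\times3$ instance of condition number $2N$ on which one correct sign constraint raises the iteration count from $O(\log N)$ to $\Omega(N)$. On a second instance it lowers the count from $\Omega(N)$ to $O(1)$.

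**Keywords** Polyhedral projection · Safe screening · Duality gap · Lower bound · Proximal gradient algorithm · Proximal semismooth Newton method

## 1 Introduction

We study the projection of a point $y\in\mathbb R^n$ onto a nonempty polyhedron:

$$\min\Big\{P(x):=\tfrac12\|x-y\|^2 : x\in\Omega\Big\},\qquad \Omega:=\{x\in\mathcal X: l\le Ax\le u\}. \tag{1.1}$$

Here $A\in\mathbb R^{m\times n}$ has nonzero rows $A_j^T$, the bounds $l<u$ are finite, and $\mathcal X$ is a box whose bounds may be infinite. The solution is denoted by $x^*$. When $m$ is large and few rows are active, much of the cost of a dual method lies in *row evaluations*, that is, in inner products $A_j^Tx$.

### 1.1 The Dual Problem and Previous Works

Write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. As in [7, 18], the dual problem is

$$\min_{\lambda\in\mathbb R^m} D(\lambda):=f(\lambda)+\psi(\lambda), \tag{1.2}$$

where

$$f(\lambda):=\max_{x\in\mathcal X}\{\lambda^TAx-P(x)\},\qquad \psi(\lambda):=\sum_j(u_j\lambda_j^--l_j\lambda_j^+).$$

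The maximum is attained at $x(\lambda):=\Pi_{\mathcal X}(y+A^T\lambda)$. The gradient $\nabla f(\lambda)=Ax(\lambda)$ is Lipschitz with constant $L:=\|A\|^2$ (see [1]). The optimal value is $D^*=-P(x^*)$, and $\Lambda$ denotes the solution set.

Safe screening [4] discards variables that provably vanish at the solution. The gap safe rules [5, 11] do so with a ball whose radius is computed from a duality gap. Wang, Shen, Zhang and Yang [18] adapted these rules to (1.1) under the name Duality-Gap-Active-Set strategy (DGASS). For $\bar x\in\Omega$, the ball with center $\bar x$ and radius $\sqrt{2(P(\bar x)+D(\lambda))}$ contains $x^*$. If it misses one of the two hyperplanes of row $j$, DGASS imposes a sign constraint on $\lambda_j$. If it misses both, the row is deleted.

Wang et al. embed DGASS in a proximal gradient algorithm (PGA) and in a proximal semismooth Newton algorithm (PSNA). They suggest that the sign constraints may speed up convergence. Their experiments show shorter running times but almost unchanged convergence histories [18, Table 1 and Fig. 2].

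Gap screening has been improved through better feasible points [10] and smaller regions [16]. Ndiaye, Fercoq and Salmon [12] bound the identification time from above. They also consider relaxed, unsafe rules in which recent progress of the objective stands in for the gap. Other methods skip zero updates of coordinate descent by tracking the distance to a stored reference point [6, 8]. We know of no earlier bound, valid on every instance, on the advantage of gap screening over a rule that uses no gap.

Recent work on Newton methods [3, 9] obtains fast local convergence at degenerate solutions, but does not address screening. For interior point methods, redundant constraints are known to distort the central path [2], and heuristic removal of constraints has been observed to increase iteration counts [15].

### 1.2 Our Contributions

Our main result measures the saving that the gap test can provide in PGA. It concerns *deferred screening*, in which the gap is measured from the reference value of the line search and a sign constraint is imposed once the iterate satisfies it. The feasible points are arbitrary and are supplied free of charge.

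1. Deferred screening changes no iterate (Theorem 3.1).
2. A gap-free rule produces the same iterates. For a line search with constant $\theta$, it needs at most $2+60/(\theta\eta)$ extra evaluations, over the whole run, of a row deleted with margin $\eta$ (Theorem 3.2). For short stepsizes and for Armijo searches, $\theta$ does not depend on the data.
3. For $\theta\le1/2$, $\eta\le1/120$ and large dimension, every deterministic method that reproduces the iterates needs $\Omega(1/(\theta\eta))$ evaluations per deleted row on some instance (Theorem 3.3).

The advantage can be much larger in the other direction. Screening may need $\Omega(m)$ evaluations per row where the gap-free rule needs $O(1)$ (Example 3.1).

For PSNA with exact subproblems, deferred screening again changes nothing if $\mathcal X=\mathbb R^n$ (Proposition 4.1). With a single bound on $x$, Algorithm 2 of [18] with $\varepsilon_0\le1/16$ can be slower than its unscreened version by a factor exponential in the bit length of the data. It can also be faster by such a factor (Theorem 4.1).

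Algorithm 1 of [18] differs from deferred screening in two respects. It deletes variables immediately, and it measures the gap from the current objective value even when its search is nonmonotone. Our comparison of iterates does not cover runs in which these differences matter. Sect. 2 applies to them as well.

### 1.3 Organization of the Paper

Sect. 2 describes which constraints a gap test can certify. Sect. 3 proves the upper and lower bounds for PGA. Sect. 4 treats PSNA, and Sect. 5 concludes.

## 2 Constraints Certified by the Duality Gap

### 2.1 Sides, Levels and Margins

Each row $j$ has two *sides*. With a side $h$ we associate a normalized slack $\sigma_h$ and a normalized multiplier $\nu_h$:

$$\text{lower side:}\quad \sigma_h(x)=\frac{A_j^Tx-l_j}{\|A_j\|},\quad \nu_h(\lambda)=\|A_j\|\lambda_j^+;$$

$$\text{upper side:}\quad \sigma_h(x)=\frac{u_j-A_j^Tx}{\|A_j\|},\quad \nu_h(\lambda)=\|A_j\|\lambda_j^-.$$

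The function $\sigma_h$ is 1-Lipschitz. The *sign constraint* of $h$ is $\nu_h(\lambda)=0$.

**Definition 2.1** For $c\ge D^*$ and $\bar x\in\Omega$, let $r(\bar x,c):=\sqrt{2(P(\bar x)+c)}$. A side $h$ is *certified at level $c$ with margin* $\eta\ge0$ if

$$\sigma_h(\bar x)>(1+\eta)\,r(\bar x,c)\quad\text{for some }\bar x\in\Omega .$$

When no margin is mentioned, $\eta=0$.

The test of [18, Theorem 2.2] is the case $c=D(\lambda)$, $\eta=0$. The inequality is strict, so every successful test has a positive margin. A certificate remains valid at lower levels.

The next lemma is a form of the refined Fenchel–Young inequality, which is also the basis of [16].

**Lemma 2.1** *For all $\lambda,\mu\in\mathbb R^m$ and $\bar x\in\Omega$,*

$$f(\lambda)\ge f(\mu)+\nabla f(\mu)^T(\lambda-\mu)+\tfrac12\|x(\lambda)-x(\mu)\|^2, \tag{2.1}$$

$$P(\bar x)+D(\lambda)\ge\tfrac12\|\bar x-x(\lambda)\|^2+\sum_h\nu_h(\lambda)\sigma_h(\bar x). \tag{2.2}$$

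***Proof*** The function maximized in the definition of $f$ is 1-strongly concave. Hence

$$f(\lambda)\ge\lambda^TAx-P(x)+\tfrac12\|x-x(\lambda)\|^2\quad\text{for all }x\in\mathcal X.$$

The choice $x=x(\mu)$ gives (2.1). The choice $x=\bar x$ gives (2.2), since $\lambda^TA\bar x+\psi(\lambda)=\sum_h\nu_h(\lambda)\sigma_h(\bar x)$. □

### 2.2 Gap Balls and Dual Sublevel Sets

By (2.2), a gap ball at level $c$ contains $x(\lambda)$ for every $\lambda$ with $D(\lambda)\le c$. When $\mathcal X=\mathbb R^n$, this is the only obstruction to screening.

**Theorem 2.1** *Let $c\ge D^*$ and let $h$ be a side.*

(a) *If $h$ is certified at level $c$, then $\sigma_h(x(\lambda))>\nu_h(\lambda)\ge0$ whenever $D(\lambda)\le c$.*

(b) *If $\mathcal X=\mathbb R^n$ and $\sigma_h(x(\lambda))>0$ whenever $D(\lambda)\le c$, then $h$ is certified at level $c$.*

***Proof*** (a) Let $S:=\sigma_h(\bar x)>r:=r(\bar x,c)$ and $d:=\|\bar x-x(\lambda)\|$. By (2.2),

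$$2S\nu_h(\lambda)\le r^2-d^2<S^2-d^2\le2S(S-d)\le2S\sigma_h(x(\lambda)).$$

(b) Define

$$\phi(z,\bar x):=\tfrac12\|z-\bar x\|^2-P(\bar x)-c=\tfrac12\|z\|^2-\tfrac12\|y\|^2+(y-z)^T\bar x-c .$$

This function is affine in $\bar x$, and $\{z:\phi(z,\bar x)\le0\}$ is the gap ball centered at $\bar x$. For $\mathcal X=\mathbb R^n$ we have $f(\lambda)=\frac12\|x(\lambda)\|^2-\frac12\|y\|^2$. Linear programming duality gives

$$\inf\{\psi(\lambda):y+A^T\lambda=z\}=\sup_{\bar x\in\Omega}(y-z)^T\bar x,$$

and the infimum is attained when it is finite. Therefore $\{x(\lambda):D(\lambda)\le c\}$ is the intersection of all gap balls at level $c$.

By assumption, this intersection misses the half-space $\mathcal H:=\{z:\sigma_h(z)\le0\}$. By compactness, so does the intersection of finitely many of the balls, with centers $\bar x_1,\dots,\bar x_q$. Thus $\max_i\phi(\cdot,\bar x_i)$ has a positive minimum over $\mathcal H$. The optimality condition at the minimizer provides convex weights $\pi_i$ for which $\sum_i\pi_i\phi(\cdot,\bar x_i)$ has the same minimum over $\mathcal H$. This sum equals $\phi(\cdot,\bar x)$ with $\bar x=\sum_i\pi_i\bar x_i\in\Omega$. The gap ball centered at $\bar x$ therefore misses $\mathcal H$. □

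As a consequence, screening cannot repair an ill-conditioned dual problem.

**Corollary 2.1** *Suppose that the rows of $A$ have unit norm. Let $\mathcal Q$ be defined by the sign constraints of any collection of sides certified at level $c$. If, for some $\kappa>0$,*

$$D(\lambda)-D^*\ge\tfrac\kappa2\,\mathrm{dist}^2(\lambda,\Lambda)$$

*holds on $\mathcal Q\cap\{D\le c\}$, then it holds on all of $\{D\le c\}$ with $\kappa/(1+\kappa)$ in place of $\kappa$.*

***Proof*** Let $D(\lambda)\le c$, and let $\nu:=\nu_h(\lambda)>0$ for one of these sides. Along a coordinate, $f$ has a 1-Lipschitz derivative. Setting the offending coordinate to zero therefore lowers $D$ by at least $\nu\sigma_h(x(\lambda))-\nu^2/2$, which is at least $\nu^2/2$ by Theorem 2.1(a).

The new point lies in the same sublevel set, so the operation can be repeated. We obtain $\lambda'\in\mathcal Q$ with $D(\lambda)\ge D(\lambda')+\frac12\|\lambda-\lambda'\|^2$. The claim follows from $\kappa a^2+b^2\ge\frac{\kappa}{1+\kappa}(a+b)^2$ with $a=\mathrm{dist}(\lambda',\Lambda)$ and $b=\|\lambda-\lambda'\|$. □

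## 3 Proximal Gradient Algorithm with and without DGASS

PGA sets $\lambda^{k+1}=T_{\alpha_k}(\lambda^k)$, where $T_\alpha(\lambda):=\mathrm{Prox}_{\alpha\psi}(\lambda-\alpha\nabla f(\lambda))$. With $g=Ax(\lambda)$,

$$[T_\alpha(\lambda)]_j=\big(\lambda_j-\alpha(g_j-l_j)\big)^+-\big(\lambda_j-\alpha(g_j-u_j)\big)^-. \tag{3.1}$$

Write $x^k=x(\lambda^k)$, $D_k=D(\lambda^k)$ and $d^k=(\lambda^{k+1}-\lambda^k)/\alpha_k$. Since $-d^k-\nabla f(\lambda^k)\in\partial\psi(\lambda^{k+1})$, the predicted decrease satisfies

$$E_k:=\psi(\lambda^k)-\psi(\lambda^{k+1})-\nabla f(\lambda^k)^T(\lambda^{k+1}-\lambda^k)\ \ge\ \alpha_k\|d^k\|^2 . \tag{3.2}$$

Convexity of $f$ also gives $D_k-D_{k+1}\le E_k$.

### 3.1 Stepsizes and Deferred Screening

The stepsize may be chosen by any rule that sees only the past iterates and trial points $\lambda$, together with $A^T\lambda$, $x(\lambda)$ and $D(\lambda)$. These quantities involve only rows with nonzero multipliers. They determine $E_k$ and the long Barzilai–Borwein stepsize used in [18].

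**Definition 3.1** A run of PGA is *$\theta$-admissible*, where $0<\theta\le1$, if it maintains reference values $R_k$ with $R_{-1}=R_0=D_0$ such that, for all $k\ge0$,

$$\theta E_k\le R_k-R_{k+1},\qquad 0\le\theta(R_k-D_k)\le R_{k-1}-R_k . \tag{3.3}$$

In particular, $R_k$ is nonincreasing and $D_k\le R_k$.

***Remark 3.1*** The usual stepsize rules are admissible.

(a) If $\alpha_k\le1/L$, take $R_k=D_k$ and $\theta=1/2$. Indeed, $D_k-D_{k+1}\ge E_k-\frac L2\alpha_k^2\|d^k\|^2\ge E_k/2$.

(b) For the Armijo rule $D_{k+1}\le D_k-\theta E_k$ of [17], with arbitrary trial stepsizes, take $R_k=D_k$.

(c) The Zhang–Hager search [19] updates $R_{k+1}=R_k-\pi_k(R_k-D_{k+1})$ with $\pi_k\in[1-\zeta,1]$ and $\zeta\in[0,1)$. If it accepts steps with $D_{k+1}\le R_k-\xi E_k$, where $\xi\in(0,1)$, then (3.3) holds with $\theta=\xi(1-\zeta)$.

(d) The search [18, (3.16)] uses the same update and accepts steps with $D_{k+1}\le R_k-\xi\alpha_k\|d^k\|^2$. If $\alpha_k\le\bar\alpha$, the first inequality in (a) gives $E_k\le(1+\frac{L\bar\alpha}{2\xi})(R_k-D_{k+1})$. Thus $\theta=(1-\zeta)/(1+\frac{L\bar\alpha}{2\xi})$ works. In this case $\theta$ depends on the data.

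In *deferred screening*, tests are made at arbitrary iterations $k$, with arbitrary points $\bar x\in\Omega$, at level $R_k$. The sign constraint of a certified side is imposed from the first iteration $i\ge k$ at which $\lambda^i$ satisfies it. A row is deleted when both of its constraints have been imposed. Every other row is evaluated once per iteration.

**Theorem 3.1** *Deferred screening does not change any trial point or iterate of a $\theta$-admissible run.*

***Proof*** Suppose that the screened and unscreened runs agree up to $\lambda^i$. Consider an imposed constraint $\lambda_j\le0$, coming from a lower side certified at level $R_k$ with $k\le i$. Since $D_i\le R_i\le R_k$, Theorem 2.1(a) gives $A_j^Tx^i>l_j$. As $\lambda^i_j\le0$, formula (3.1) gives $[T_\alpha(\lambda^i)]_j\le0$ for every $\alpha>0$. Upper sides are symmetric.

Thus each unconstrained trial point satisfies all imposed constraints, and so it is also the constrained trial point. The stepsize rule sees the same data in both runs and makes the same choice. □

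### 3.2 A Gap-Free Algorithm

The following lemma bounds the primal displacement over any number of steps by the progress made during those steps. It resembles Sakai's inequality for products of orthogonal projections [14]. Summing one-step bounds would lose a factor equal to the number of steps. We avoid this loss by comparing both endpoints with the iterate of least residual.

**Lemma 3.1** *In a $\theta$-admissible run, for all $0\le k<k'$,*

$$\|x^k-x^{k'}\|^2\le\frac{12}{\theta}\,(R_{k-1}-R_{k'}).$$

***Proof*** Put $W=(R_{k-1}-R_{k'})/\theta$. Choose $t\in\{k,\dots,k'-1\}$ with the smallest $\|d^t\|$. By (3.2),

$$|(d^t)^T(\lambda^{i+1}-\lambda^i)|\le\alpha_i\|d^i\|^2\le E_i\qquad(k\le i<k'). \tag{3.4}$$

Add (2.1) with $\mu=\lambda^t$ to the subgradient inequality for $\psi$ at $\lambda^{t+1}$. For every $\lambda$, this gives

$$\tfrac12\|x(\lambda)-x^t\|^2\le D(\lambda)-D_t+E_t+(d^t)^T(\lambda-\lambda^{t+1}). \tag{3.5}$$

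First take $\lambda=\lambda^k$. Using (3.4), $D_k-D_t\le\sum_{i=k}^{t-1}E_i$ and (3.3), we get

$$\tfrac12\|x^k-x^t\|^2\le2\sum_{i=k}^{t}E_i\le2W.$$

Next take $\lambda=\lambda^{k'}$. Since $D_{k'}\le R_t$,

$$\tfrac12\|x^{k'}-x^t\|^2\le(R_t-D_t)+\sum_{i=t}^{k'-1}E_i\le\frac{R_{t-1}-R_{k'}}{\theta}\le W.$$

Hence $\|x^k-x^{k'}\|^2\le(2+\sqrt2)^2W\le12W$. □

A row with zero multiplier and slack $\sigma$ can therefore be ignored until the reference value has dropped by $\theta\sigma^2/12$.

**Algorithm 1:** PGA with wake-up levels

Given $\lambda^0$ and $\theta$, set $w_j=+\infty$ for all $j$. For $k=0,1,2,\dots$:

1. Let $J=\{j:w_j\ge R_k\}$, and evaluate $g_j=A_j^Tx^k$ for $j\in J$.
2. For each $j\in J$, let $\sigma=\min(g_j-l_j,\,u_j-g_j)/\|A_j\|$. If $\lambda_j^k=0$ and $\sigma>0$, set $w_j=R_{k-1}-\theta\sigma^2/12$. Otherwise set $w_j=+\infty$.
3. Compute $\alpha_k$, $\lambda^{k+1}$ and $R_{k+1}$ as in PGA, using (3.1) for $j\in J$ and the value $0$ for $j\notin J$.

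If the levels $w_j$ are kept in a heap, the overhead is $O(\log m)$ operations per row evaluation. The rule stores no reference points and computes no distances.

**Theorem 3.2** *Consider a $\theta$-admissible run of PGA.*

(a) *Algorithm 1 produces the same iterates.*

(b) *Suppose that $\lambda^{k_0}_j=0$ and that both sides of row $j$ are certified at level $R_{k_0}$ with margin $\eta>0$, possibly by different points. Then Algorithm 1 evaluates row $j$ at most $2+60/(\theta\eta)$ times in total over all iterations $k\ge k_0$.*

(c) *Take any deferred screening of the run. Let $\eta_j>0$ be a margin for both tests of each deleted row $j$. Over any initial segment of the run, the numbers of row evaluations satisfy*

$$\mathcal N_{\rm screening}\ \ge\ \mathcal N_{\rm Algorithm\,1}-\sum_{j\ \rm deleted}\Big(2+\frac{60}{\theta\eta_j}\Big),$$

*even if the tests and the feasible points cost nothing.*

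***Proof*** (a) Suppose that the iterates agree up to $\lambda^{k'}$ and that $j\notin J$ at iteration $k'$. Let $k$ be the last iteration at which row $j$ was evaluated, and let $\sigma$ be its slack there. Then $\lambda_j^{k'}=0$ and $R_{k-1}-R_{k'}<\theta\sigma^2/12$. Lemma 3.1 gives $\|x^{k'}-x^k\|<\sigma$, so $l_j<A_j^Tx^{k'}<u_j$. By (3.1), $[T_\alpha(\lambda^{k'})]_j=0$ for all $\alpha>0$, which is the value used in step 3.

(b) By Theorem 2.1(a) and (3.1), row $j$ has zero multiplier and positive slack for all $k\ge k_0$. Let $k_1<k_2<\cdots$ be the iterations $k\ge k_0$ at which it is evaluated. For each $i\ge2$ for which $k_{i+1}$ exists, call $[k_i-1,k_{i+1}]$ a *window*. Assign this window to a side of row $j$ with least slack at $x^{k_i}$. The number of evaluations is at most the number of windows plus two.

Fix a side $h$ with certifying point $\bar x$, and put

$$\rho_k=r(\bar x,R_k),\qquad\rho=\rho_{k_0},\qquad\gamma_k=\sigma_h(\bar x)-\rho_k\qquad(k\ge k_0).$$

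The sequence $\gamma_k$ is nondecreasing, and $\gamma_{k_0}>\eta\rho$. By (2.2), $\|x^k-\bar x\|\le\rho_k$, and so $\sigma_h(x^k)\ge\gamma_k$.

Let $[a,b]$ be a window assigned to $h$, and note that $a\ge k_0$. The row is evaluated again at iteration $b$, so $R_a-R_b\ge\theta\gamma_a^2/12$. Equivalently,

$$\rho_a^2-\rho_b^2\ge\theta\gamma_a^2/6 .$$

This implies $\rho>0$, $\theta\gamma_a\le3\rho$ and $\gamma_b-\gamma_a=\rho_a-\rho_b\ge\theta\gamma_a^2/(12\rho)$. Consequently,

$$\frac1{\gamma_a}-\frac1{\gamma_b}\ \ge\ \frac{\theta}{12\rho+\theta\gamma_a}\ \ge\ \frac{\theta}{15\rho}. \tag{3.6}$$

Windows whose indices $i$ have the same parity overlap at most in an endpoint. The total decrease of $1/\gamma_k$ is less than $1/(\eta\rho)$. By (3.6), each parity contributes at most $15/(\theta\eta)$ windows to $h$. Two sides and two parities give the bound.

(c) Both methods follow the same iterates, by (a) and Theorem 3.1. Before a row is deleted, screening evaluates it at every iteration, and Algorithm 1 does so at most as often. From the iteration of deletion on, (b) applies. □

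***Remark 3.2*** Algorithm 1 does not know $\eta$, so (b) holds for all valid pairs $(k_0,\eta)$ at once. Theorems 2.1(a), 3.1 and 3.2 use only the 1-strong convexity of $P$. They therefore also cover the gap safe ball for the Lasso and for $\ell_1$-regularized problems with other smooth convex losses, after rescaling the loss.

The following example shows that screening admits no such constant bound on its extra evaluations, whatever feasible points it uses.

**Example 3.1** Let $n=1$, $y=0$ and $\mathcal X=\mathbb R$. The first row is $1\le x\le3$, and the other $m-1\geq1$ rows are $-1\le x\le3/2$. Take $\lambda^0=0$ and $\alpha_k=1/L=1/m$. Then $x^k=\lambda_1^k=1-e_k$ with $e_k=(1-1/m)^k$, and the other multipliers vanish.

The point $(1+e_k,0,\dots,0)$ also has dual value $D_k$, and $e_k\ge1/2$ for $k\le m/2$. By Theorem 2.1(a), none of the last $m-1$ rows can be deleted during these iterations. Screening thus evaluates each of them at least $m/2$ times.

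In Algorithm 1 we have $\theta=1/2$, and these rows always have slack at least $1/2$. If $k_i<k_{i+1}$ are consecutive evaluations, then $R_{k_i-1}-R_{k_{i+1}}\ge1/96$. Since $D_0-D^*=1/2$, the parity argument above allows at most $97$ evaluations of each such row in the entire run.

### 3.3 A Matching Lower Bound

We now consider arbitrary methods for reproducing the iterates. Some rows are *visible*, and $M$ rows are *hidden* unit vectors. A *simulator* is a deterministic algorithm that knows all data except the hidden rows. It may evaluate $A_j^Tv$ for any hidden row $j$ and any vector $v$ of its choice. It must output the PGA iterates $\lambda^1,\dots,\lambda^K$ correctly for all hidden rows. Algorithm 1 is a simulator.

**Theorem 3.3** *Let $0<\theta\le1/2$, $0<\eta\le1/120$, $M\ge1$ and $K=\lfloor1/(120\theta\eta)\rfloor$. Let PGA use the trial stepsize $4K$ and Armijo backtracking with constant $\theta$. For every simulator there is an instance with $\mathcal X=\mathbb R^n$, $n=(M+1)K+2$ and $m=M+K+2$ unit rows on which*

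(a) *a single test at iteration $0$ deletes all hidden rows with margin $\eta$, and*

(b) *the simulator makes at least $MK/2\ge M/(360\,\theta\eta)$ evaluations of hidden rows.*

***Proof*** Let $y=0$, $\alpha=4K$ and $\epsilon_i=(K-i)/(4K)$. Note that $K\ge2$ and $\epsilon_i\le1/4$ for $i\geq0$.

*The visible rows.* Consider the symmetric tridiagonal matrix with indices $0,\dots,K-1$, unit diagonal, and entry $-\epsilon_i$ in position $(i,i+1)$. Its eigenvalues are at least $1/2$, so it is the Gram matrix of unit vectors $b_0,\dots,b_{K-1}$. Let $b$ be a unit vector orthogonal to these, and let $\delta=\sqrt{2\theta/\alpha}$. The visible rows are

$$-\epsilon_i\le b_i^Tx\le1\quad(0\le i<K),\qquad-\delta\le b^Tx\le1,\qquad-\delta\le-b^Tx\le1 .$$

In $\lambda^0$, the multiplier of $b_0$ is $1$, the multipliers of $b$ and $-b$ are both $K\alpha\delta$, and all others vanish. Then

$$D_0=\tfrac34+4\theta K\le\frac1{160\eta}+\frac1{30\eta}<\frac1{24\eta}.$$

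Each hidden row has bounds $-1/2$ and $8D_0+1$. Thus $0\in\Omega$ for all hidden rows.

*The run.* Suppose that all hidden rows equal a unit vector $a$ orthogonal to the visible rows. We claim that for $0\le k<K$, the multiplier of $b_k$ is $1$, the multipliers of $\pm b$ are $(K-k)\alpha\delta$, and all others vanish. In particular $x^k=b_k$.

Assume this for some $k$, and apply (3.1) with stepsize $\alpha$.

- The multiplier of $b_k$ becomes $0$.
- The multiplier of $b_{k+1}$, if this row exists, becomes $\alpha(\epsilon_k-\epsilon_{k+1})=1$.
- The multipliers of $\pm b$ decrease by $\alpha\delta$.
- All other multipliers stay zero, because their rows are satisfied. In particular, $b_{k-1}^Tb_k=-\epsilon_{k-1}$.

The rows $\pm b$ contribute $2\alpha\delta^2=4\theta$ to both $E_k$ and $D_k-D_{k+1}$. The rows $b_i$ contribute at most $1+\epsilon_k+1/(4K)\le2$ to $E_k$, and a positive amount to $D_k-D_{k+1}$. Hence $D_k-D_{k+1}\ge4\theta\ge\theta E_k$. The trial step is accepted, which proves the claim and gives $\lambda^K=0$.

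*The test.* The point $\bar x=4D_0a$ is feasible, and $r(\bar x,D_0)^2=16D_0^2+2D_0$. Both sides of each hidden row have slack at least $4D_0+\frac12$ at $\bar x$, and

$$\frac{(4D_0+\frac12)^2}{16D_0^2+2D_0}=1+\frac1{8D_0}>1+3\eta\ge(1+\eta)^2.$$

This proves (a) for every such $a$.

*The adversary.* We use a resisting oracle in the style of [13], and answer $0$ to every evaluation. Run the simulator until it stops or has made $\lceil MK/2\rceil$ evaluations. The dimension is large enough to choose $a$ orthogonal to the visible rows and to all queried vectors. The answers are then correct for the instance above.

Suppose that the simulator stopped after fewer than $MK/2$ evaluations. For some hidden row $j$, the queried vectors span a subspace $\mathcal W$ of dimension less than $K/2$. By the Eckart–Young theorem and the eigenvalue bound,

$$\sum_{i=0}^{K-1}\mathrm{dist}^2(b_i,\mathcal W)\ge\tfrac12(K-\dim\mathcal W)>K/4 .$$

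So there are an index $i$ and a unit vector $a'\perp\mathcal W$ with $(a')^Tb_i<-1/2$.

Replace row $j$ by $a'$. No answer changes, so the output is the same. Let $k<K$ be the first index for which $b_k$ violates the new row. The two PGA runs agree up to $\lambda^k$. In the new run, $\lambda_j^{k+1}\ne0$ for every positive stepsize, whereas this multiplier is zero in the original run. One of the two outputs is wrong, a contradiction.

Finally, $K\ge1/(180\theta\eta)$, because $\lfloor z\rfloor\ge2z/3$ for $z\ge2$. □

***Remark 3.3*** Theorem 3.3 shows that the comparison in Theorem 3.2 is tight in $\theta$ and $\eta$ jointly. It is a lower bound for reproducing the iterates, not for computing $x^*$ by other means.

## 4 Proximal Semismooth Newton Algorithm with and without DGASS

### 4.1 The Algorithm and the Case without Bounds

We recall [18, Algorithm 2]. Let $\mathcal Q$ be the set defined by the sign constraints imposed so far. At iteration $k$, the point $\lambda^k+d$ minimizes

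$$\Psi_k(\lambda):=f(\lambda^k)+\nabla f(\lambda^k)^T(\lambda-\lambda^k)+\tfrac12(\lambda-\lambda^k)^TH^k(\lambda-\lambda^k)+\psi(\lambda)$$

over $\mathcal Q$, where $H^k=AU^kA^T+\tau_kI$. We assume that this subproblem is solved exactly.

The diagonal matrix $U^k$ is a generalized Jacobian of $\Pi_{\mathcal X}$ at $y+A^T\lambda^k$. The regularization parameter is

$$\tau_k=\min\big(\varepsilon_0,\ \|T_1^{\mathcal Q}(\lambda^k)-\lambda^k\|\big),$$

where $T^{\mathcal Q}_1$ is the unit proximal gradient step restricted to $\mathcal Q$. A stepsize $\alpha$, starting from $1$, is accepted if

$$D(\lambda^k+\alpha d)\le R_k-\xi\alpha\,d^TH^kd .$$

Here $\xi\in(0,1/2)$, and $R_k\ge D_k$ is the Zhang–Hager reference value.

PSNA keeps $\mathcal Q=\mathbb R^m$. PSNA-DGASS makes a test at level $D_k$ for $k=p,2p,\dots$. It is given a point $\bar x^0\in\mathcal X$ with $l<A\bar x^0<u$. The center of its first test is the last feasible point on the segment from $\bar x^0$ to $x^p$ [18, Lemma 3.2]. The later centers will not matter.

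Strong convexity of $\Psi_k$ gives, whenever $\lambda^k\in\mathcal Q$,

$$\Psi_k(\lambda^k+d)\le D_k-\tfrac12d^TH^kd. \tag{4.1}$$

Hence the unit step is accepted, and decreases $D$, whenever $D(\lambda^k+d)\le\Psi_k(\lambda^k+d)$.

**Proposition 4.1** *Let $\mathcal X=\mathbb R^n$. If tests are made at level $D_k$ and each sign constraint is imposed once the iterate satisfies it, then screening does not change the iterates of PSNA.*

***Proof*** Here $\Psi_k=D+\frac{\tau_k}2\|\cdot-\lambda^k\|^2$, so all steps are unit steps and $D_k$ decreases. Suppose that the runs agree up to $\lambda^k$. As in the proof of Theorem 3.1, $T_1(\lambda^k)\in\mathcal Q$, so both runs use the same $\tau_k$.

Let $\hat\lambda$ be the unconstrained minimizer of $\Psi_k$, and let $\lambda_j\le0$ be an imposed constraint. If $\hat\lambda_j>0$, optimality gives

$$0=\big(A_j^Tx(\hat\lambda)-l_j\big)+\tau_k(\hat\lambda_j-\lambda_j^k).$$

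The first term is positive by Theorem 2.1(a), and the second is nonnegative, a contradiction. Upper sides are symmetric. Thus $\hat\lambda\in\mathcal Q$, and it solves both subproblems. □

### 4.2 The Effect of One Sign Constraint

When $x$ has bounds, the primal point predicted by the Newton model can lie outside the gap ball. A row that is inactive on the whole sublevel set can then influence the step.

**Theorem 4.1** *Fix $p\ge1$, $\varepsilon_0\in(0,1/16]$ and any line search parameters. For every $N\ge4$ there are two instances with $m=n=3$ and $\mathcal X=\{x:x_1\ge0\}$, differing only in $y$, and common starting points $\lambda^0,\bar x^0$, with the following properties. The matrix $AA^T$ is positive definite with condition number $2N$. The solution is strictly complementary and lies in the interior of $\mathcal X$. Both algorithms take only unit steps that decrease $D$. Moreover:*

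(a) *On the first instance, PSNA satisfies $\|x^{p+1+i}-x^*\|\le2N\cdot65^{-i}$ for all $i\ge1$, whereas PSNA-DGASS satisfies*

$$\|x^k-x^*\|\ge\sqrt N/4\quad\text{for all }k\le\varepsilon_0N/4. \tag{4.2}$$

(b) *On the second instance, PSNA-DGASS reaches the dual solution at iteration $p+1$, whereas PSNA satisfies (4.2).*

***Proof*** *Step 1: the instances.* Put

$$\tau=\varepsilon_0,\quad\delta=N^{-1/2},\quad q=\frac{\tau}{2+\tau},\quad\beta=\frac{\tau N}{\tau N+2},\quad s_0=Nq^{-p-1},\quad C=\frac{5s_0^2}{N}.$$

Let $t^*=0$ in the first instance and $t^*=N/2$ in the second, and set

$$A=\begin{pmatrix}-1&1&\delta\\-1&1&-\delta\\1&1&0\end{pmatrix},\quad l=\begin{pmatrix}0\\0\\3N/2\end{pmatrix},\quad u=\begin{pmatrix}2N\\2N\\3C\end{pmatrix},\quad y=\begin{pmatrix}2N\\0\\-\delta t^*\end{pmatrix}.$$

The eigenvalues of $AA^T$ are $4$, $2$ and $2/N$. In the coordinates $s=\lambda_1+\lambda_2$, $t=\lambda_1-\lambda_2$ and $v=\lambda_3$,

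$$x(\lambda)=\big(\omega^+,\ s+v,\ \delta(t-t^*)\big),\qquad\omega:=2N-s+v .$$

The optimality conditions hold at $(s,t,v)=(N,t^*,0)$, with $x^*=(N,N,0)$. Both $\lambda_1^*$ and $\lambda_2^*$ are positive, and the third row is inactive. We start from $(s,t,v)=(s_0,N/2,0)$ and from the strictly feasible point $\bar x^0=(C,C+N,0)$.

Screening is safe, so the only constraints it can impose are $\lambda_1\ge0$, $\lambda_2\ge0$, $\lambda_3\ge0$ and $\lambda_3\le0$. Every point with $\lambda_1,\lambda_2>0=\lambda_3$ therefore lies in $\mathcal Q$ at all times.

Let $\hat g=\nabla f(\lambda^k)+H^k(\lambda-\lambda^k)$. A point $\lambda\ge0$ in $\mathcal Q$ solves the subproblem if $\hat g_j=l_j$ where $\lambda_j>0$, and $\hat g_j\in[l_j,u_j]$ where $\lambda_j=0$. Under the constraint $\lambda_3\le0$, the condition at $\lambda_3=0$ weakens to $\hat g_3\le u_3$. Direct computation gives $\hat g_{1,2}=G_s\pm G_t$, where

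$$G_t=\frac{t-t^*}N+\frac{\tau_k}2(t-t_k)$$

and

$$G_s=s+v+\tfrac{\tau_k}2(s-s_k),\qquad\hat g_3=s+v+\tau_k(v-v_k)\qquad\text{if }\omega_k<0, \tag{4.3}$$

$$G_s=2(s-N)+\tfrac{\tau_k}2(s-s_k),\qquad\hat g_3=2N+2v+\tau_k(v-v_k)\qquad\text{if }\omega_k>0. \tag{4.4}$$

Finally, consider the first coordinate in (3.1), with or without the constraint $\lambda_1\ge0$. For $\lambda_1^k\ge0$ it shows that

$$\tau_k=\tau\quad\text{if}\quad A_1^Tx^k\le-\tfrac14\quad\text{or}\quad\min(\lambda_1^k,A_1^Tx^k)\ge\tfrac14 . \tag{4.5}$$

*Step 2: the first $p$ iterations.* We claim that, for $k\le p$,

$$s_k=q^ks_0,\qquad t_k-t^*=\beta^k(N/2-t^*),\qquad v_k=0. \tag{4.6}$$

These points satisfy $s_k\ge s_p=N(1+2/\tau)\ge33N$ and $t^*\le t_k\le N/2$. Hence $\omega_k<0$, and $\tau_k=\tau$ by (4.5). For $k<p$, the next point of (4.6) has $G_s=G_t=0$ and $\hat g_3=s_{k+1}\in[l_3,u_3]$, so it solves the subproblem.

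Whenever $\omega_k<0$ and $\tau_k=\tau$, we have

$$D(\lambda^k+d)=\Psi_k(\lambda^k+d)-\tfrac\tau2\|d\|^2+\tfrac12(\omega^+)^2, \tag{4.7}$$

where $\omega$ is taken at $\lambda^k+d$. For $k<p$ the last term vanishes, so the unit step is accepted. This proves (4.6).

*Step 3: the first test imposes $\lambda_3\le0$.* We have $A_1^T\bar x^0=N$, $A_1^Tx^p\ge33N$ and $u_1=2N$. The center $\bar x$ therefore lies in the first $1/32$ of the segment from $\bar x^0$ to $x^p$, and $z:=\bar x_1+\bar x_2\ge C$.

Feasibility gives $z':=\bar x_2-\bar x_1\in[0,2N]$. In both instances, $y_3\bar x_3=0$ and $\bar x_3^2\le(x_3^p)^2\le N/4$. Since $2D_p=\|x^p\|^2-\|y\|^2$, the radius satisfies

$$\begin{aligned}r^2&=\|\bar x\|^2-2y^T\bar x+\|x^p\|^2\\&=\tfrac12z^2-2Nz+\tfrac12(z')^2+2Nz'+\bar x_3^2+s_p^2+(x^p_3)^2\\&\le\tfrac12z^2-2Nz+2s_p^2\ <\ \tfrac12z^2-\tfrac32Nz\ <\ \tfrac12\big(z-\tfrac32N\big)^2 .\end{aligned}$$

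The last expression is the squared slack of the lower side of row 3 at $\bar x$. Hence $\lambda_3\le0$ is imposed. The current iterate already satisfies it.

*Step 4: the runs separate.* For PSNA-DGASS, the point (4.6) with $k=p+1$ has $G_s=G_t=0$ and $\hat g_3=N\le u_3$. It solves the constrained subproblem:

$$(s_{p+1},t_{p+1},v_{p+1})=\big(N,\ t^*+\beta^{p+1}(N/2-t^*),\ 0\big). \tag{4.8}$$

For PSNA the solution is instead

$$(s_{p+1},t_{p+1},v_{p+1})=\Big(0,\ 0,\ \frac{3N}{2(1+\tau)}\Big). \tag{4.9}$$

Indeed, at this point (4.3) gives $\hat g_3=l_3$ and $G_s=v_{p+1}-N(1+\tau/2)\in[N/3,N/2]$. Also $|G_t|\le\frac12+\frac N{64}\le\frac N4$, so $\hat g_{1,2}\in[0,2N]$.

In both runs, $\tau\|d\|^2\ge\frac\tau2(s_p-N)^2=2N^2/\tau\ge32N^2$, whereas $\omega_{p+1}\le7N/2$. By (4.7), both unit steps are accepted.

*Step 5: the remaining iterations.* Suppose that $\lambda^k\ge0$ is not optimal and that

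$$0\le s_k\le N,\qquad0\le t_k\le N/2,\qquad0\le v_k\le3N/2 .$$

These bounds hold at (4.8) and (4.9), and they imply $\omega_k>0$. The next iterate is given by

$$s_{k+1}-N=\frac{\tau_k}{4+\tau_k}(s_k-N),\qquad t_{k+1}-t^*=\frac{\tau_kN}{\tau_kN+2}(t_k-t^*),\qquad v_{k+1}=0. \tag{4.10}$$

To see this, note that $\tau_k/(4+\tau_k)\le1/65$, so the new point has $\lambda_1,\lambda_2>0=\lambda_3$. By (4.4), it has $G_s=G_t=0$ and $\hat g_3=2N-\tau_kv_k\in[l_3,u_3]$. It again satisfies the bounds above. Since $\omega>0$ at both points, $D\le\Psi_k$ at the new point, and the unit step is accepted. Thus (4.10) describes both algorithms for $k\ge p+1$.

*Step 6: conclusion.* Note that $\beta^i\ge1-2i/(\tau N)\ge1/2$ for $0\le i\le\tau N/4$. Also $\|x^k-x^*\|\ge\delta|t_k-t^*|$.

Let $t^*=0$. PSNA has $t_k=0$ for $k\ge p+1$. By (4.10),

$$\|x^{p+1+i}-x^*\|=\sqrt2\,|s_{p+1+i}-N|\le2N\cdot65^{-i}\qquad(i\ge1).$$

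PSNA-DGASS has $s_k=N$, $\lambda_1^k\ge N/2$ and $A_1^Tx^k=t_k/N$ for $k\ge p+1$. By (4.5), $\tau_k=\tau$ as long as $t_k\ge N/4$. Induction gives $t_k=\beta^kN/2\ge N/4$ for all $k\le\tau N/4$. This proves (a).

Let $t^*=N/2$. Then (4.8) is the dual solution. PSNA has $t^*-t_{p+1}=N/2$, and $A_1^Tx^k\le(t_k-t^*)/N$ for $k\ge p+1$. By (4.5) and induction,

$$t^*-t_{p+1+i}=\beta^iN/2\ge N/4\qquad(0\le i\le\tau N/4).$$

For $k\le p$ we have $x_1^k=0$, and so $\|x^k-x^*\|\ge N$. This proves (b). □

***Remark 4.1*** For fixed $p$, fixed rational $\varepsilon_0$ and $N$ a perfect square, the data are rational with $O(\log N)$ bits. The number of iterations needed to reach $\|x^k-x^*\|\le1$ thus changes from at most linear to exponential in the bit length.

The positive definiteness hypothesis of [18, Theorem 4.2] holds in both instances, so degeneracy plays no part. The sign constraint decides whether the ill-conditioned component $t$ is erased in (4.9), and the regularization makes any remaining error in $t$ slow to correct. The construction uses the freedom to choose $\lambda^0$ and $\bar x^0$. It says nothing about typical instances.

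## 5 Conclusion

A gap ball contains the primal image of an entire dual sublevel set, and this limits what can be gained from better feasible points. For admissible proximal gradient runs, deferred screening changes no iterate. Its advantage over a gap-free implementation is $O(1/(\theta\eta))$ evaluations per deleted row, and this order is optimal for deterministic reproduction of the iterates. For the regularized proximal semismooth Newton method with a bound on $x$, one correct sign constraint can change the iteration count exponentially in either direction.

We have not determined the effect of immediate deletion, or of tests below the reference value, on the iterates of the nonmonotone gradient method. Nor have we determined whether the Newton separation persists without regularization.
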